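# The MISE-optimal nonnegative kernel for a copula density is a star

Claude

*Autonomous unpublished manuscript*

## Abstract

The `fastMI` estimator of mutual information is derived from the problem of minimizing the mean integrated squared error (MISE) over all symmetric nonnegative kernels, but the derivation drops the sign constraint. We solve the problem with the constraint kept. In dimension $d\ge2$ the solution is unique and, for all large samples, compactly supported. For densities with jumps we identify its limiting shape. For Lipschitz copula densities this shape is universal: a star with $2d$ infinite spikes, whose marginals have tail index $(d+1)/(d-1)$ and hence infinite variance for $d\ge3$. The star gives a sharp lower bound on the risk, valid for every square-integrable copula density. We obtain exact asymptotics for the constant as $d\to\infty$ and an explicit kernel whose efficiency tends to one, whereas all product and spherical kernels have exponentially small efficiency.

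## 1. Introduction

Finding the best kernel is one of the oldest problems in density estimation. Purkayastha and Song [14, Section 3.1] take it as the starting point for `fastMI`, their copula-based estimator of mutual information. They ask for the symmetric probability density which, used as a kernel, minimizes the MISE. They then minimize freely in the Fourier domain, which leads to the self-consistent estimator of Bernacchia and Pigolotti [1]. They also apply the probit transformation [8], because ordinary kernels suffer from boundary bias on the unit cube. This suggests a question. What is the solution of the problem as posed, and what does it look like for a copula density itself?

Earlier work on optimal kernels follows three lines. The first allows kernels of either sign. Watson and Leadbetter [19] found the exact optimum, and Cline [4, 5] studied admissibility and asymptotically optimal shapes. Recent work in this line restores positivity by correcting the estimate afterwards [16]. The second line keeps the kernel nonnegative and minimizes the leading term of the MISE for a twice differentiable density. It gives the Epanechnikov kernel [7, 9]; see [10] for a recent version under weak smoothness. The third concerns univariate densities with jumps. Here van Eeden [17] showed that the double exponential kernel is asymptotically optimal, and Cline and Hart [6] extended the risk expansions. For a fixed kernel, minimizers of the exact MISE over the bandwidth are studied in [3].

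We know of no earlier description of the exact minimizer over nonnegative kernels, nor of a multivariate counterpart of van Eeden's theorem. In the univariate jump problem the sign constraint is inactive in the limit. In higher dimensions it is active, and the answer depends on the geometry of the jumps.

We first solve the finite-sample problem for every square-integrable density. For densities with jumps, we then prove that the rescaled solutions converge. Curved jump surfaces give a compactly supported limit, while the faces of the unit cube give a star with infinite spikes. The gain is substantial. For bivariate copulas the spherical Epanechnikov kernel has efficiency below 59%, and an explicit star has efficiency above 97%.

Section 2 sets up the problem and Section 3 gives its finite-sample solution. Section 4 describes the limit, Section 5 compares efficiencies, and Section 6 concludes. Proofs are collected in Section 7.

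## 2. Methods

Let $Z_1,\dots,Z_n$ be independent with density $f\in L^2(\mathbb R^d)$ and characteristic function $\phi$. We write $\|\cdot\|$ for the $L^2$ norm and $\mathcal K$ for the set of even probability densities in $L^2(\mathbb R^d)$. Given $K\in\mathcal K$, we denote its Fourier transform by $\kappa$, and $Y,Y'$ are independent vectors with density $K$.

### 2.1. The MISE and its formulation through increments

Put $b(K)=\|K*f-f\|$. The estimator $n^{-1}\sum_jK(\cdot-Z_j)$ has risk
$$\mathrm{MISE}_n(K)=n^{-1}\left(\|K\|^2-\|K*f\|^2\right)+b(K)^2. \tag{1}$$
Our object is $M_n=\inf_{K\in\mathcal K}\mathrm{MISE}_n(K)$. Without the sign constraint, the minimizer is the Watson–Leadbetter kernel, with transform
$$\kappa_n^{WL}=\frac{n|\phi|^2}{1+(n-1)|\phi|^2}. \tag{2}$$

Let $\rho$ be the density of $Z_1-Z_2$. It is even and continuous, and it vanishes at infinity. Set
$$\gamma(y)=\rho(0)-\rho(y)=\tfrac12\|f(\cdot+y)-f\|^2.$$
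Expanding the square, and using Parseval's identity, we get
$$b(K)^2=\mathbb E\{\gamma(Y)+\gamma(Y')-\gamma(Y-Y')\}=(2\pi)^{-d}\int|\phi|^2(1-\kappa)^2. \tag{3}$$

### 2.2. Densities with jumps

We describe jumps by the following condition.

**(J)** There is a finite measure $\sigma$ on the unit sphere, not concentrated on a proper subspace, such that for every $y\in\mathbb R^d$,
$$\lim_{h\downarrow0}\gamma(hy)/h=N(y):=\int|\theta^\top y|\,\sigma(d\theta).$$

For example, the uniform density on a convex body $\Omega$ satisfies (J), with $\sigma$ equal to the surface area measure of $\Omega$ divided by $2\,\mathrm{vol}(\Omega)^2$ [12].

For a symmetric real variable $\xi$ with independent copy $\xi'$, let
$$D(\xi)=\mathbb E\{|\xi|+|\xi'|-|\xi-\xi'|\}=\mathbb E\min(|\xi|,|\xi'|)=\int_0^\infty \mathbb P(|\xi|>s)^2\,ds.$$
This is the energy distance [15] between $\xi$ and zero. The limiting form of the MISE will be
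$$\mathcal E_\sigma(K)=\|K\|^2+B(K),\qquad B(K)=\int D(\theta^\top Y)\,\sigma(d\theta)=\mathbb E\{N(Y)+N(Y')-N(Y-Y')\}. \tag{4}$$
The last formula for $D$ shows that $B$ is convex. Hence $\mathcal E_\sigma$ is strictly convex where it is finite.

### 2.3. Copula densities and a scale-free criterion

Let $f=c$ be a copula density on $[0,1]^d$, extended by zero. Call $c$ *regular* if it is Hölder continuous on the closed cube with exponent greater than $1/2$. The independence, Frank and Farlie–Gumbel–Morgenstern densities are regular.

For regular $c$, the points $x$ with both $x$ and $x+hy$ in the cube contribute $o(h)$ to $\gamma(hy)$. The rest comes from slabs of thickness $h|y_k|$ along the faces, whose overlaps have volume $O(h^2)$. So (J) holds with
$$N(y)=\sum_{k=1}^d s_k|y_k|,\qquad s_k=\frac12\int_{\{u_k=0\}\cup\{u_k=1\}}c^2. \tag{5}$$
Since $c$ integrates to one on each face, $s_k\ge1$.

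Write $D_k(K)=D(Y_k)$ and define
$$\Theta(K)=\|K\|^2\prod_{k=1}^dD_k(K),\qquad \Theta_d=\inf_{K\in\mathcal K}\Theta(K).$$
Rescaling the coordinates leaves $\Theta$ unchanged. By the arithmetic–geometric mean inequality,
$$\mathcal E_\sigma(K)=\|K\|^2+\sum_ks_kD_k(K)\ \ge\ (d+1)\{s_1\cdots s_d\,\Theta(K)\}^{1/(d+1)}. \tag{6}$$
If $\Theta(K)<\infty$, exactly one rescaling makes the $d+1$ terms equal, and it gives equality in (6).

## 3. The optimal kernel at a fixed sample size

The constrained optimum solves a fixed-point equation, which reduces to (2) only in an exceptional case.

**Theorem 1.** *Let $f\in L^2(\mathbb R^d)$ be a density and $n\ge2$. Then $\mathrm{MISE}_n$ has a unique minimizer $K_n$ in $\mathcal K$. It is continuous, and for some $\mu_n\ge0$,*
$$K_n=\{n(\rho-\mu_n)-(n-1)K_n*\rho\}_+. \tag{7}$$

*(i) If $\mu_n>0$, then $K_n$ has compact support.*

*(ii) We have $\mu_n=0$ if and only if the Watson–Leadbetter kernel belongs to $\mathcal K$. This holds exactly when $Z_1-Z_2$ is distributed as a sum of i.i.d. symmetric vectors, the number of terms being independent of them and geometric on $\{1,2,\dots\}$ with mean $n$.*

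*(iii) If $f$ has bounded support, then $\mu_n>0$ for all $n\ge2$. If $d\ge2$, then for every $f$ we have $\mu_n>0$ for all large $n$.*

See Section 7.1 for the proof. The representation in (ii) is the one behind geometric infinite divisibility [11].

*Remark 1:* The sign constraint can cost a power of $n$. The risk of (2) is at most $\int\min(|\phi|^2,1/n)$. For the independence copula, $\phi\in L^q$ for every $q>1$, so this risk is $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$. By Theorem 3 below, $M_n$ has order $n^{-1/(d+1)}$.

## 4. Theoretical guarantees

### 4.1. Large sample properties

The next result holds for any jump geometry. No bandwidth structure or moment condition is imposed on the competing kernels.

**Theorem 2.** *Assume (J), and let $h=n^{-1/(d+1)}$.*

*(i) The functional $\mathcal E_\sigma$ has a unique minimizer $K_\sigma$ in $\mathcal K$. With $a=\mathcal E_\sigma(K_\sigma)$, we have $M_n\sim ah$, and $h^dK_n(h\,\cdot)\to K_\sigma$ in $L^1$ and in $L^2$.*

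*(ii) If $Y$ has density $K_\sigma$, then*
$$K_\sigma=(a-V)_+,\qquad V(x)=\int\mathbb E\min(|\theta^\top x|,|\theta^\top Y|)\,\sigma(d\theta). \tag{8}$$

*(iii) If $d\ge2$ and $\sigma$ gives no mass to any proper subspace, then $K_\sigma$ has compact support.*

The proof is in Section 7.2. Part (iii) applies, for instance, to the uniform density on an ellipsoid.

Let $K_d^\star$ denote $K_\sigma$ for $N(y)=\sum_k|y_k|$. By (6), it minimizes $\Theta$, and the corresponding value of $a$ is
$$a_d=(d+1)\Theta_d^{1/(d+1)}=(d+1)\|K_d^\star\|^2.$$
This one kernel serves all regular copulas.

**Theorem 3.** *(i) For every square-integrable copula density, $\liminf_n n^{1/(d+1)}M_n\ge a_d$.*

*(ii) For a regular copula density,*
$$M_n\sim a_d\,(s_1\cdots s_d/n)^{1/(d+1)}.$$
*With $h_k=s_k^{-1}(s_1\cdots s_d/n)^{1/(d+1)}$, the functions $h_1\cdots h_d\,K_n(h_1x_1,\dots,h_dx_d)$ converge to $K_d^\star$ in $L^1$ and in $L^2$. In particular, the independence copula attains the bound in (i).*

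*(iii) For a regular copula density and a fixed $K\in\mathcal K$ with finite first moment, the infimum of the MISE over coordinatewise bandwidths is asymptotic to $(d+1)\{\Theta(K)s_1\cdots s_d/n\}^{1/(d+1)}$.*

We prove this in Section 7.3.

### 4.2. Shape of the limiting kernel

Each $K_n$ in Theorem 3 has compact support, but the limit does not.

**Theorem 4.** *Let $d\ge2$, let $Y$ have density $K_d^\star$, and put $v(s)=\mathbb E\min(s,|Y_1|)$. Then*
$$K_d^\star(x)=\Big\{a_d-\sum_{k=1}^dv(|x_k|)\Big\}_+,$$
*where $v(s)<a_d$ for all $s$ and $v(\infty)=\mathbb E|Y_1|=a_d$. The set $\{K_d^\star>0\}$ has finite volume and contains every coordinate axis. As $s\to\infty$,*
$$K_d^\star(s,0,\dots,0)\sim\beta_d\,s^{-2/(d-1)},\qquad \mathbb P(|Y_1|>s)\sim\frac{2\beta_d}{d-1}\,s^{-(d+1)/(d-1)},$$
*where*
$$\beta_d=\frac12\left\{\frac{(d+1)!}{(d-1)^2}\right\}^{1/(d-1)}.$$
*In particular, $K_d^\star$ has infinite variance exactly when $d\ge3$.*

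Section 7.4 contains the proof. In the plane, the horizontal spikes are bounded by curves $|x_2|\sim3/x_1^2$, and $\mathbb P(|Y_1|>s)\sim6/s^3$.

*Remark 2:* The shape is explained by the copula of the kernel itself. For $K\in\mathcal K$, let $p_k(s)=\mathbb P(|Y_k|>s)$. The variables $U_k=p_k(|Y_k|)$ are uniform on $[0,1]$. Applying the Cauchy–Schwarz inequality to $\int K(x)\prod_kp_k(|x_k|)\,dx$ gives
$$\Theta(K)\ge2^{-d}\{\mathbb E(U_1\cdots U_d)\}^2. \tag{9}$$
For product kernels the right side is $8^{-d}$, and the product of double exponentials attains it. To do better, a large value of one coordinate must go with small values of the others. Minimizing $\mathbb E(U_1\cdots U_d)$ over all copulas is a classical problem, solved in [18].

## 5. Efficiency comparisons

By Theorem 3(iii), $\mathrm{eff}(K)=\Theta_d/\Theta(K)$ is the limiting ratio of the sample sizes at which $K_d^\star$ and $K$ reach the same risk. It is the same for all regular copulas. Two explicit kernels are nearly optimal:
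$$K^\circ(x_1,x_2)=\frac1{4(\pi-3)}\left\{\frac1{(1+|x_1|)^2}+\frac1{(1+|x_2|)^2}-1\right\}_+,$$
$$H_d(x)\ \propto\ \Big\{d-\sum_{k=1}^d\ln(1+|x_k|)\Big\}_+.$$
The second is supported on the hyperbolic cross $\prod_k(1+|x_k|)\le e^d$.

**Theorem 5.** *(i) We have $0.01068<\Theta_2\le\Theta(K^\circ)<0.01095$.*

*(ii) As $d\to\infty$,*
$$\Theta_d\sim\frac{4\sqrt{2\pi d}}{e^2}\,(2e^2)^{-d}\qquad\text{and}\qquad \mathrm{eff}(H_d)\to1.$$
*Moreover, suitable dilations $\tilde H_d$ of $H_d$ satisfy $\|\tilde H_d-K_d^\star\|/\|K_d^\star\|\to0$.*

*(iii) For all large $d$, every product kernel in $\mathcal K$ has efficiency below $0.55^d$, and every spherically symmetric one has efficiency below $0.6^d$.*

The proof is in Section 7.5. Table 1 follows from part (i) and exact integrals given there.

| Kernel | $\Theta(K)$ | Bounds on efficiency |
|---|---|---|
| $K^\circ$ | 0.0109 | above 97% |
| Product double exponential | 0.0156 | 68% to 71% |
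| Gaussian | 0.0174 | 61% to 63% |
| Spherical Epanechnikov | 0.0188 | 56% to 59% |

**Table 1.** Efficiency for regular bivariate copula densities.

## 6. Concluding Remarks

The kernel problem posed in [14] has a unique solution, and for a copula density with $n\ge2$ it is never the Watson–Leadbetter kernel. Theorem 3 also gives a sharp form to the warning about boundary bias in [14]. No sequence of kernels in $\mathcal K$ improves on the rate $n^{-1/(d+1)}$ at any square-integrable copula density, so boundary corrections remain advisable when the support is known. Within the class of nonnegative convolution estimators, however, the shape of the kernel changes the required sample size by a factor exponential in $d$.

Our results concern independent observations, and so treat the margins as known. For unbounded square-integrable copula densities, such as the Gaussian, we have the lower bound but not the limiting shape. We have no closed form for $K_d^\star$ when $d\ge2$. It also remains to decide which polytopes other than boxes produce infinite spikes.

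## 7. Technical details

### 7.1. Proof of Theorem 1: The finite-sample optimum.

For even $K\in L^2$, expression (1) equals
$$n^{-1}\|K\|^2+(1-n^{-1})\|K*f\|^2-2\int K\rho+\rho(0).$$
This functional is continuous, coercive and strictly convex. It therefore has a unique minimizer $K$ on the closed convex set $\mathcal K'$ of even nonnegative $L^2$ functions with integral at most one. Half its gradient at $K$ is the even function
$$G=n^{-1}K+(1-n^{-1})K*\rho-\rho,\qquad\text{with}\quad \int G=\int K-1.$$
Put $\mu_n=-\int GK$. Optimality gives $\int GL\ge-\mu_n$ for all $L\in\mathcal K'$. Taking $L=0$ shows that $\mu_n\ge0$. Letting $L$ range over $\mathcal K$ shows that $G\ge-\mu_n$ almost everywhere.

If $\mu_n=0$, then $G\ge0$ and $\int G\le0$, so $G=0$ and $\int K=1$. If $\mu_n>0$, then
$$-\mu_n=\int GK\ge-\mu_n\int K\ge-\mu_n,$$
so $\int K=1$ and $G=-\mu_n$ almost everywhere on $\{K>0\}$. In both cases $K\in\mathcal K$ and (7) holds. The right side of (7) is continuous and at most $n(\rho-\mu_n)_+$. Since $\rho$ vanishes at infinity, (i) follows.

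Thus $\mu_n=0$ implies that some $K\in\mathcal K$ satisfies
$$\rho=n^{-1}K+(1-n^{-1})K*\rho. \tag{10}$$
Conversely, such a $K$ has zero gradient, so it equals $K_n$ and $\mu_n=0$. Taking Fourier transforms shows that (10) is equivalent to (2), and also to
$$\rho=\sum_{j\ge1}n^{-1}(1-n^{-1})^{j-1}K^{*j}.$$
In any representation as in (ii), the law of a summand is dominated by $n\rho$, so it has a density in $\mathcal K$. This proves (ii).

For $n\ge2$ such a geometric sum is unbounded, which gives the first claim in (iii). For the second, suppose that $\kappa_n^{WL}$ is a characteristic function for infinitely many $n$. We have
$$n(1-\kappa_n^{WL})\to\psi:=|\phi|^{-2}-1\in[0,\infty].$$
For integers $m\geq1$, the inequality $1-\cos mx\le m^2(1-\cos x)$ then gives $\psi(mt)\le m^2\psi(t)$. As $\psi$ is bounded near zero, $|\phi(t)|^2\ge c_0/(1+|t|^2)$ for some $c_0>0$. For $d\ge2$ this contradicts $\phi\in L^2$. ∎

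### 7.2. Proof of Theorem 2: Convergence of the optimal kernels.

We follow the usual scheme of Γ-convergence. Positivity supplies the compactness.

**Step 1: Truncation.** This step holds for every density $f\in L^2$. Let $A=-A$ have mass $m=\int_AK>0$, and put $K_A=K\mathbb 1_A/m$. Since $1-\kappa(t)=\int(1-\cos t^\top y)K(y)\,dy$ has a nonnegative integrand, (3) gives
$$m\,b(K_A)\le b(K),\qquad m\|K_A\|\le\|K\|. \tag{11}$$
Also $\mathbb E\gamma(Y)=\int f\,(f-K*f)\le\|f\|\,b(K)$. The function $\gamma$ is continuous, positive away from zero, and tends to $\|f\|^2$ at infinity. Hence for each $r>0$ there is a constant $C_r$ with
$$\mathbb P(|Y|\ge r)\le C_r\,b(K)\qquad\text{for all }K\in\mathcal K. \tag{12}$$

**Step 2: A tail bound at small scales.** Put $\gamma_h(y)=\gamma(hy)/h$. The function $\sqrt\gamma$ is bounded and subadditive, so (J) along the axes gives $\gamma(y)\le C|y|$. The functions $\sqrt{\gamma_h}$ are therefore equicontinuous, and $\gamma_h\to N$ locally uniformly.

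Suppose that $K$ is supported on the shell $\{r\le|y|<2r\}$, and let $W=Y/r$. For $x,x'\in[0,2]$ we have $\min(x,x')\ge xx'/2$. By (3), uniformly in such $K$ as $r\downarrow0$,
$$\frac{b(K)^2}{r}+o(1)=\int D(\theta^\top W)\,d\sigma\ \ge\ \frac12\int(\mathbb E|\theta^\top W|)^2\,d\sigma\ \ge\ \frac{\min_{|y|=1}N(y)^2}{2\int d\sigma}>0.$$
By (11), there are $r_0,C>0$ such that every $K\in\mathcal K$ gives this shell mass at most $Cb(K)r^{-1/2}$ when $r\le r_0$. Sum over dyadic shells, and use (12) beyond $r_0$. With a new constant, we obtain
$$\mathbb P(|Y|\ge r)\le C\,b(K)\,r^{-1/2},\qquad 0<r\le r_0,\quad K\in\mathcal K. \tag{13}$$

**Step 3: Passage to the limit.** For $L\in\mathcal K$ define
$$B_h(L)=\iint\{\gamma_h(x)+\gamma_h(y)-\gamma_h(x-y)\}L(x)L(y)\,dx\,dy.$$
By (1), (3) and $\|K*f\|\le\|f\|$, uniformly in $L$,
$$h^{-1}\mathrm{MISE}_n\{h^{-d}L(\cdot/h)\}=\|L\|^2+B_h(L)+O(h^d). \tag{14}$$
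If $L$ has a finite first moment, then $B_h(L)\to B(L)$ by dominated convergence. Also $\mathcal E_\sigma(L_A)\le m^{-2}\mathcal E_\sigma(L)$ by (4), so compactly supported kernels approach the infimum of $\mathcal E_\sigma$. Therefore
$$\limsup_n M_n/h\le\inf_{\mathcal K}\mathcal E_\sigma. \tag{15}$$

Now let $L_n\in\mathcal K$ be any sequence with $\|L_n\|^2+B_h(L_n)$ bounded. By (13), $\int_{|x|\ge R}L_n\le CR^{-1/2}$ whenever $Rh\le r_0$. So the sequence is tight, and every subsequence has a further subsequence converging weakly in $L^2$ to some $L\in\mathcal K$. Along it, (11) gives
$$B_h(L_n)\ge\iint_{|x|,|y|\le R}\{\gamma_h(x)+\gamma_h(y)-\gamma_h(x-y)\}L_n(x)L_n(y)\,dx\,dy.$$
The right side converges to the same integral with $N$ and $L$ in place of $\gamma_h$ and $L_n$. That integrand is nonnegative. Letting $R\to\infty$, and using weak lower semicontinuity of the norm, we get
$$\liminf B_h(L_n)\ge B(L),\qquad \liminf\|L_n\|^2\ge\|L\|^2. \tag{16}$$

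Take $L_n=h^dK_n(h\,\cdot)$. By (14)–(16), each limit $L$ minimizes $\mathcal E_\sigma$, and $\|L_n\|\to\|L\|$ along the subsequence. The minimizer is unique by strict convexity. So $M_n/h\to a$, and the whole sequence converges in $L^2$. Tightness gives convergence in $L^1$. This proves (i).

**Step 4: The equation and the support.** The first-variation argument is standard for quadratic energies with an interaction term; compare [2]. Write $K=K_\sigma$. For compactly supported $L\in\mathcal K$ and $0\le t\le1$,
$$\mathcal E_\sigma\{(1-t)K+tL\}=(1-t)^2a+2t(1-t)\int(K+V)L+t^2\mathcal E_\sigma(L).$$
Letting $t\downarrow0$ gives $\int(K+V)L\ge a$, so $K+V\ge a$ almost everywhere. Since $\int(K+V)K=a$, equality holds almost everywhere on $\{K>0\}$. This proves (8).

The function $V$ is continuous and nondecreasing along rays. Under the hypothesis of (iii), it tends along every ray to the same limit $A=\mathbb EN(Y)\in(0,\infty]$. If $A\le a$, then
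$$K(x)\ge A-V(x)=\int\mathbb E(|\theta^\top Y|-|\theta^\top x|)_+\,\sigma(d\theta).$$
For each $\theta$, the integrand is bounded away from zero on a slab around $\theta^\perp$. Such a slab has infinite volume when $d\ge2$, so Tonelli's theorem would give $\int K=\infty$. Hence $A>a$. By continuity and compactness of the sphere, $V>a$ outside some ball, which proves (iii). ∎

### 7.3. Proof of Theorem 3: The risk for copula densities.

For (i), fix $0<r\le1/2$. Let $m_n$ be the mass that $K_n$ gives to $[-r,r]^d$, and let $L$ be its normalized restriction to that cube. Since $b(K_n)^2\le M_n\to0$, inequality (12) gives $m_n\to1$.

The function $g=L*c-c$ is supported on a cube of side $1+2r$. Its $k$th marginal is
$$g_k=L_k*\mathbb 1_{[0,1]}-\mathbb 1_{[0,1]},$$
where $L_k$ is the $k$th marginal of $L$. For the uniform density on $[0,1]$ we have $\gamma(y)=\min(|y|,1)$. So (3) gives $\|g_k\|^2=D_k(L)$.

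Each $g_k$ integrates to zero, so the functions $x\mapsto g_k(x_k)$ are orthogonal on the supporting cube. Bessel's inequality gives
$$b(L)^2=\|g\|^2\ge(1+2r)^{1-d}\sum_kD_k(L).$$
By (1), (11) and the arithmetic–geometric mean inequality,
$$M_n+\frac{\|c\|^2}{n}\ \ge\ \frac{m_n^2}{(1+2r)^{d-1}}\Big\{\frac{\|L\|^2}{n}+\sum_kD_k(L)\Big\}\ \ge\ \frac{m_n^2}{(1+2r)^{d-1}}\,a_d\,n^{-1/(d+1)}.$$
Let $n\to\infty$ and then $r\downarrow0$.

For (ii), stretching the $k$th coordinate of $K_d^\star$ by $(s_1\cdots s_d)^{1/(d+1)}/s_k$ gives equality in (6). The stretched kernel is therefore $K_\sigma$, and Theorem 2(i) applies.

For (iii), the upper bound follows from (14), with the rescaling of $K$ that gives equality in (6). For the lower bound, take bandwidths $h\lambda_{k,n}$ whose risk is within $o(h)$ of the infimum, and apply Step 3. Tightness bounds each $\lambda_{k,n}$ above, and the $L^2$ bound keeps their product away from zero. So every subsequential limit is a rescaling of $K$. Now use (16) and (6). ∎

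### 7.4. Proof of Theorem 4: The spikes.

By uniqueness, $K_d^\star$ is invariant under permutations of the coordinates. So (8) takes the stated form. Put $p(s)=\mathbb P(|Y_1|>s)$. Then $v'=p$, and $v(s)\sim s$ as $s\downarrow0$.

If $v(\infty)<a_d$, the kernel is bounded away from zero on a tube around an axis, which is impossible. If $v(\infty)>a_d$, choose $s_0$ with $v(s_0)=a_d$. The kernel then vanishes for $|x_1|\ge s_0$, so $p=0$ on $[s_0,\infty)$ and $v(\infty)=a_d$, a contradiction. Hence $v(\infty)=a_d$.

Let $\delta(s)=a_d-v(s)=K_d^\star(s,0,\dots,0)$. The density of $Y_1$ at $s>0$ is $F(\delta(s))$, where
$$F(z)=\int_{\mathbb R^{d-1}}\Big\{z-\sum_{j=2}^dv(|x_j|)\Big\}_+dx_2\cdots dx_d.$$
Since $v$ is nondecreasing and $v(s)\sim s$ at zero, $F(z)\sim2^{d-1}z^d/d!$ as $z\downarrow0$. We have $p'=-2F(\delta)$ and $\delta'=-p$, and both $p$ and $\delta$ vanish at infinity. Thus
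$$p^2=4\int_0^{\delta}F(z)\,dz\sim\tau^2\delta^{d+1}\quad\text{as }\delta\downarrow0,\qquad \tau=\left\{\frac{2^{d+1}}{(d+1)!}\right\}^{1/2}. \tag{17}$$

Let $s_*=\sup\{s:\delta(s)>0\}$. As $s\uparrow s_*$, (17) gives
$$\big(\delta^{-(d-1)/2}\big)'=\frac{d-1}{2}\,p\,\delta^{-(d+1)/2}\longrightarrow\frac{(d-1)\tau}{2}.$$
The function $\delta^{-(d-1)/2}$ tends to infinity while its derivative stays bounded, so $s_*=\infty$. Integrating,
$$\delta(s)\sim\{(d-1)\tau s/2\}^{-2/(d-1)}=\beta_ds^{-2/(d-1)}.$$
Substitution in (17) gives $p(s)\sim2\delta(s)/\{(d-1)s\}$, which is the stated tail.

Finally, the section of $\{K_d^\star>0\}$ at $|x_k|=s$ has volume $O(\delta(s)^{d-1})=O(s^{-2})$ as $s\to\infty$. The total volume is therefore finite. ∎

### 7.5. Proof of Theorem 5: Efficiency bounds.

**A dual bound.** Let $u$ be a smooth increasing function on $[0,\infty)$ with $u(0)=0$ and $I=\int_0^\infty(u')^2<\infty$. For $\alpha>0$, put $\Psi(x)=\{\alpha-\sum_ku(|x_k|)\}_+$, and assume that $\Psi\in L^2$. Since $\mathbb Eu(|Y_k|)=\int_0^\infty u'p_k$, every $K\in\mathcal K$ satisfies
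$$\alpha\le\mathbb E\Psi(Y)+\sum_k\mathbb Eu(|Y_k|)\le\|K\|\|\Psi\|+\sum_k\{I\,D_k(K)\}^{1/2}.$$
The product of the $d+1$ terms on the right is $\{\Theta(K)\|\Psi\|^2I^d\}^{1/2}$. When it is finite, rescale $K$ so that the terms are equal. This gives
$$\Theta_d\ge\frac{\{\alpha/(d+1)\}^{2d+2}}{\|\Psi\|^2I^d}. \tag{18}$$

**Part (i).** Take $d=2$, $\alpha=1$ and $u(s)=1-(1+s)^{-2}$, so that $I=4/5$. Put $w=1/(1+|x_1|)$ and $\bar w=\sqrt{1-w^2}$. Integration in $x_2$ gives
$$\int\Psi\,dx_2=2(1-\bar w)^2,\qquad \int\Psi^2\,dx_2=\tfrac23(1-\bar w)^3(1+3\bar w).$$
Integrating these against $2w^{-2}\,dw$ on $(0,1)$ gives
$$\int\Psi=4(\pi-3),\qquad \|\Psi\|^2=4(19/3-2\pi).$$
So $K^\circ=\Psi/\int\Psi$, and (18) gives $\Theta_2\ge0.010685\ldots$

For the upper bound, write $w=2z/(1+z^2)$ with $0<z\le1$. Under $K^\circ$,
$$\mathbb P(|Y_1|>w^{-1}-1)=\frac{Q}{\pi-3},\qquad Q=4\arctan z-\frac{2z}{1+z^2}-2z.$$
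Integration by parts gives
$$(\pi-3)^2D_1(K^\circ)=\int_0^1\frac{Q^2}{w^2}\,dw=2J-(\pi-3)^2,$$
where
$$J=\int_0^1Q\Big(\frac{2z}{1+z^2}-z\Big)dz=4\mathsf C-\pi\ln2-\pi+\frac53.$$
Here $\mathsf C=0.9159655941\ldots$ is Catalan's constant, which enters through $\int_0^{\pi/4}t\tan t\,dt=\mathsf C/2-(\pi/8)\ln2$. Hence $D_1(K^\circ)=0.13228\ldots$ and $\|K^\circ\|^2=0.62533\ldots$, so $\Theta(K^\circ)=0.01094\ldots$

For Table 1, the standard Gaussian kernel has
$$\|K\|^2=\frac1{4\pi},\qquad D_1=(2-\sqrt2)\sqrt{2/\pi}.$$
The Epanechnikov kernel $(2/\pi)(1-|x|^2)_+$ has
$$\|K\|^2=\frac4{3\pi},\qquad D_1=\frac{32}{15\pi}-\frac{65536}{14175\pi^2}.$$

**Part (ii).** Take $\alpha=d$ and $u(s)=\ln(1+s)$, so that $I=1$ and $H_d=\Psi/\int\Psi$. Put $\xi_k=\ln(1+|x_k|)$ and $S=\sum_k\xi_k$. Lebesgue measure becomes $2^de^S\,d\xi$ on the positive orthant. So for $j\ge1$,
$$\int\Psi^j=W_d\,m_j,\qquad W_d=\frac{(2ed)^d}{d!}\sim\frac{(2e^2)^d}{\sqrt{2\pi d}},$$
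where
$$m_j=\int_0^dt^je^{-t}(1-t/d)^{d-1}dt\longrightarrow\frac{j!}{2^{j+1}}.$$
Inequality (18) gives $\Theta_d\ge\{4e^{-2}+o(1)\}/W_d$. Also $\|H_d\|^2=m_2/(m_1^2W_d)\sim4/W_d$. Both asymptotic claims will follow once we show that $D_1(H_d)^d\to e^{-2}$.

Under $H_d$, the variable $T=d-S$ has mean $m_2/m_1\to1$. Given $S$, the vector $\xi$ is uniform on a simplex. Therefore
$$q(z):=\mathbb P(\xi_1>z)=\mathbb E\,q_S(z),\qquad q_s(z)=(1-z/s)_+^{d-1},$$
and $\int_0^\infty q=\mathbb E\xi_1=1-\mathbb ET/d$. Expanding the square around $e^{-z}$,
$$D_1(H_d)=\int_0^\infty e^zq(z)^2\,dz=1-\frac{2\,\mathbb ET}{d}+\int_0^\infty e^z\{q(z)-e^{-z}\}^2dz. \tag{19}$$

Let $d\ge8$. For $d/2\le s\le d$ we have $0\le\partial_sq_s(z)\le(4z/d)e^{-3z/4}$. If instead $S<d/2$, then $0\le q_d-q_S\le e^{-3z/4}\le(2T/d)e^{-3z/4}$. In either case,
$$|q_S(z)-q_d(z)|\le4(1+z)(T/d)e^{-3z/4}.$$
We also have the elementary bounds
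$$0\le e^{-z}-(1-z/d)_+^d\le\frac{z^2}{d}e^{-z},\qquad 0\le q_d(z)-(1-z/d)_+^d\le\frac zd\,e^{-3z/4}.$$
Together they give $|q(z)-e^{-z}|\le Cd^{-1}(1+z)^2e^{-3z/4}$ with an absolute constant $C$. The last integral in (19) is thus $O(d^{-2})$. Hence $D_1(H_d)=1-2/d+o(1/d)$, as required.

Let $\tilde H_d$ be the dilation that gives equality in (6) when all $s_k=1$. Convexity of $B$ and the parallelogram law give
$$a_d\le\mathcal E_\sigma\Big(\frac{\tilde H_d+K_d^\star}{2}\Big)\le\frac{\mathcal E_\sigma(\tilde H_d)+a_d}{2}-\frac14\|\tilde H_d-K_d^\star\|^2.$$
Since $a_d=(d+1)\|K_d^\star\|^2$, it follows that
$$\frac{\|\tilde H_d-K_d^\star\|^2}{\|K_d^\star\|^2}\le2(d+1)\{\mathrm{eff}(H_d)^{-1/(d+1)}-1\}\le2\{\mathrm{eff}(H_d)^{-1}-1\}\to0.$$

**Part (iii).** For product kernels, (9) gives $\mathrm{eff}(K)\le8^d\Theta_d$. The claim follows from (ii), since $4/e^2<0.55$.

Let $K$ be spherically symmetric, scaled so that $\|K\|=1$. Then $\Theta(K)=D_1(K)^d$. The ball of unit volume has radius $r_d\sim\{d/(2\pi e)\}^{1/2}$. For $0<\epsilon<1$, the Cauchy–Schwarz inequality gives
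$$\mathbb P\{|Y|\le(1-\epsilon)r_d\}\le(1-\epsilon)^{d/2}.$$
The direction $\omega=Y/|Y|$ is uniform and independent of $|Y|$, so
$$D_1(K)\ge\{1-(1-\epsilon)^{d/2}\}^2(1-\epsilon)\,r_d\,D(\omega_1).$$
The variable $\sqrt d\,\omega_1$ converges in law to a standard normal. By Fatou's lemma, $\liminf\sqrt d\,D(\omega_1)\ge(2-\sqrt2)\sqrt{2/\pi}$. As $\epsilon$ is arbitrary, $D_1(K)\ge(2-\sqrt2)/(\pi\sqrt e)-o(1)$, uniformly in $K$. Combining this with (ii),
$$\mathrm{eff}(K)^{1/d}\le\frac{\pi}{2(2-\sqrt2)e^{3/2}}+o(1)=0.598\ldots+o(1).\qquad∎$$
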